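# Risk premium and learning in bandit problems with a normal prior

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent chooses at each period between a certain arm and a random arm, and maximizes the expected discounted sum of the utilities of the payoffs. The random arm pays $X_t=\theta+\varepsilon_t$, where the quality $\theta$ is unknown and the $\varepsilon_t$ are i.i.d. noises independent of $\theta$. Call *reservation payoff* the certain payoff that leaves the agent indifferent between the arms. Chancelier, De Lara and de Palma [3] proved that it falls when the utility function becomes more concave. We ask by how much.

The gap between the reservation payoff of a risk neutral agent and that of a risk averse one is the *risk premium of the arm*. For an agent who plays only once, it is the premium of Pratt [10]. One might expect learning to reduce it, since an agent who can leave a bad arm is partly insured. We show that the opposite holds when the prior is normal, with variance $v$, and absolute risk aversion is a constant $a>0$ (CARA). Pratt's premium for the unknown quality is then $av/2$. In the bandit problem, the premium for the unknown quality lies strictly between $av/2$ and $av$, whatever the discount factor and the noise, and neither bound can be improved. Throughout, all laws are assumed to have finite exponential moments of every order.

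We also obtain the following results.

- With a normal prior, two CARA agents with coefficients $a$ and $-a$ put exactly the same money value on the opportunity to learn. The risk neutral agent puts a strictly higher value on it.
- With a normal prior and any utility function of bounded absolute risk aversion, Pratt's formula for small risks holds unchanged at every discount factor. No other prior has this property for all noises.
- With a normal prior and a bounded absolute risk aversion that has a limit at $+\infty$, we find the limit of the premium as the discount factor tends to one. It depends on the utility function only through risk aversion at *high* payoffs.

We have not found this question in the literature. The comparison in [3], which follows the route choice model of [4], gives the sign of the premium but not its size. Keller, Novák and Willems [9] exhibit, in another two-armed model, a more risk averse agent who is more willing to take the risky action. Denardo, Park and Rothblum [5] treat a different criterion, the exponential utility of total income. The Gittins index of a normal arm has been studied in detail for a risk neutral agent [2, 7, 12]. The closest result is that of Russo [11], who determines it up to $o(1)$ for a patient agent and normal noise. Our Theorem 6 extends his formula to nonlinear utility and arbitrary noise.

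As an example, think of a CARA worker who holds a safe job and considers another, where the quality of the match is normally distributed and is learned from the pay. An analyst might compute the risk neutral reservation wage from a table of Gittins indices, and then subtract Pratt's premium. We show that this always overstates the true reservation wage of a risk averse worker, but by less than $av/2$. With normal noise, the error is also at most a fraction $a^2v/24$ of the risk neutral value of learning.

The basic comparison, which covers non-normal priors, is Theorem 2 (Section 2). We apply it to normal priors in Section 3, where Theorem 3 is the main result. Section 4 proves the converse for small risks, and Section 5 draws consequences for problems without a certain arm.

## 2 Comparison of reservation payoffs in a one-armed bandit problem

The quality $\theta$ has prior $\pi$, with mean $m$ and variance $v>0$. The noises have law $\nu$, with mean zero and variance $\sigma^2\ge0$. The discount factor is $\rho\in\,]0,1[$. A *utility function* is a $C^2$ function $U$ on $\mathbb R$ with $U'>0$ and bounded Arrow-Pratt index $A=-U''/U'$. The CARA functions are $U_a(x)=(1-e^{-ax})/a$ for $a\ne0$, and $U_0(x)=x$.

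A *stopping rule* is a Borel function $\tau\in\{1,2,\dots,\infty\}$ of the payoff sequence such that $\{\tau>t\}$ depends only on $X_0,\dots,X_{t-1}$. The Gittins index of the random arm and the reservation payoff are

$$
\mu(U)=\sup_{\tau}\frac{\mathbb E[\sum_{t<\tau}\rho^tU(X_t)]}{\mathbb E[\sum_{t<\tau}\rho^t]},\qquad c(U)=U^{-1}(\mu(U)). \tag{1}
$$

We use two classical facts [6, 7]. With independent arms, it is optimal to select an arm of highest index. The supremum in (1) is attained by stopping as soon as the index of the posterior falls below its initial value.

The risk premium of the arm and Pratt's premium are

$$
\Pi(U)=c(U_0)-c(U),\qquad \Pi_0(U)=m-U^{-1}\big(\mathbb E[U(X_0)]\big).
$$

By [3, proofs of Theorem 1 and Proposition 2], $c(U)$ does not increase when $A$ increases pointwise. Bounds for CARA agents therefore give bounds for all agents.

For a rule $\tau$ and a real $y$, let $W_\tau(y)=\mathbb E[\sum_{t<\tau}\rho^t]$ when the payoffs are $y+\varepsilon_0,y+\varepsilon_1,\dots$ This is the discounted time spent on an arm of quality $y$. Let $\mathcal W$ be the set of these functions. It does not depend on the prior. For $W\in\mathcal W$, let $\pi_W$ be the probability proportional to $W\pi$, and write $W^z(y)=W(y-z)$.[^1]

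**Lemma 1** *Every $W\in\mathcal W$ satisfies $1\le W\le 1/(1-\rho)$, and $W^z\in\mathcal W$ for every real $z$. With $g(y)=\mathbb E[U(y+\varepsilon_0)]$, we have*

$$
\mu(U)=\max_{W\in\mathcal W}\int g\,d\pi_W. \tag{2}
$$

**Proof.** The bounds are clear. We obtain $W^z$ by subtracting $z$ from every payoff before applying the rule. Since $\varepsilon_t$ is independent of $\theta$ and of the earlier noises, the numerator in (1) is $\int gW_\tau\,d\pi$. The denominator is $\int W_\tau\,d\pi$. □

For a law $P$, let $e_a(P)=-\frac1a\log\int e^{-ay}P(dy)$ be its certainty equivalent for $U_a$, with $e_0(P)$ its mean. By (2),

$$
c(U_a)=e_a(\nu)+\gamma(a),\qquad\text{where}\quad \gamma(a)=\max_{W\in\mathcal W}e_a(\pi_W). \tag{3}
$$

Thus $\Pi(U_a)$ is the sum of Pratt's premium for the noise, $-e_a(\nu)$, and of a *premium for the unknown quality*, $\gamma(0)-\gamma(a)$.

Let $Q_{W,s}$ be the probability proportional to $e^{-sy}W(y)\pi(dy)$, and let $M_W(s)$ be its mean. Differentiating the logarithm of the Laplace transform of $\pi_W$ gives

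$$
e_a(\pi_W)=\int_0^1M_W(ua)\,du,\qquad M_W'(s)=-\operatorname{Var}(Q_{W,s})<0. \tag{4}
$$

For $|s|\le1$, the density of $Q_{W,s}$ with respect to $\pi$ is at most a constant times $e^{|y|}$. Hence, for fixed $\rho$, the functions $M_W$, $M_W'$ and $M_W''$ are bounded on $[-1,1]$, uniformly in $W$.

**Theorem 2** *Assume that $\pi$ has a positive density $e^{-V}$. Let $\bar v>0$ and $H(y)=V(y)-y^2/(2\bar v)$. For every noise and every discount factor:*

*(i) if $H$ is concave, then $\gamma(0)-\gamma(a)\ge a\bar v/2$ for all $a>0$;*

*(ii) if $H$ is convex, then $\gamma(a)-\gamma(a')<(a'-a)\bar v$ for all real $a<a'$.*

**Proof.** Let $h\ge0$ and $z=h\bar v$. The translate of $Q_{W,s}$ by $z$ has a density proportional to $e^{-sy}W(y-z)e^{-V(y-z)}$. The density of $Q_{W^z,s-h}$ with respect to this translate is therefore proportional to

$$
\exp\big(hy-V(y)+V(y-z)\big)=\text{const}\cdot\exp\big(H(y-z)-H(y)\big).
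$$

This function is nondecreasing if $H$ is concave, and nonincreasing if $H$ is convex. Comparing means, we get

$$
M_{W^{h\bar v}}(s-h)\ \ge\ M_W(s)+h\bar v \tag{5}
$$

in the concave case, and the reverse inequality in the convex case.

For (i), take $h=s\ge0$. Since $W^{s\bar v}\in\mathcal W$, we have

$$
M_W(s)+s\bar v\le M_{W^{s\bar v}}(0)\le\gamma(0). \tag{6}
$$

By (4), it follows that $e_a(\pi_W)\le\gamma(0)-a\bar v/2$ for every $W$.

For (ii), take $h=a'-a$, and choose $W$ such that $W^{h\bar v}$ attains $\gamma(a)$. For $0<u<1$, we have $ua'-h<ua$, so that

$$
M_W(ua')+h\bar v\ \ge\ M_{W^{h\bar v}}(ua'-h)\ >\ M_{W^{h\bar v}}(ua).
$$

Integrating in $u$ gives $\gamma(a')+h\bar v>\gamma(a)$. □

Some assumption on the shape of the prior is needed. Let $\theta=1$ with probability $p$ and $\theta=0$ otherwise, with no noise. For every agent, the best $\pi_W$ puts odds $p/((1-p)(1-\rho))$ on the value $1$. If $p=1/2$ and $\rho\to1$, the premium vanishes. If $p/(1-p)=1-\rho\to0$, the premium remains that of a fair coin while $v$ vanishes.

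## 3 Risk aversion and exploration bonus under a normal prior

In this section, $\pi=N(m,v)$. The *exploration bonus* of the agent $U_a$ is the excess of the reservation payoff over the certainty equivalent of a single play:

$$
B(a)=\gamma(a)-e_a(\pi)=\gamma(a)-m+\frac{av}2 .
$$

It does not depend on $m$, by Lemma 1, and we have $\Pi(U_a)=\Pi_0(U_a)+B(0)-B(a)$.

**Theorem 3** *For a normal prior, any noise and any discount factor, the function $B$ is even, and $|B(a)-B(a')|<|a-a'|v/2$ for $a\ne a'$. Moreover, $B(a)<B(0)$ for $a\ne0$, and $B(0)-B(a)=O(a^2)$ as $a\to0$. In particular,*

$$
\Pi_0(U_a)\ <\ \Pi(U_a)\ <\ \Pi_0(U_a)+\frac{av}2\qquad\forall a>0. \tag{7}
$$

**Proof.** With $\bar v=v$, the function $H$ is affine. The computation leading to (5) then gives, for all real $h$ and $s$,

$$
M_{W^{hv}}(s-h)=M_W(s)+hv. \tag{8}
$$

We take $h=a/2$ in (8) and use (4). Since $W\mapsto W^{av/2}$ is a bijection of $\mathcal W$, we obtain

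$$
m+B(a)=\max_{W\in\mathcal W}\int_{-1/2}^{1/2}M_W(ua)\,du .
$$

The right hand side is even in $a$. The uniform bound on $M_W''$ gives $B(a)=B(0)+O(a^2)$.

For $a<a'$, Theorem 2 (ii) gives $B(a)-B(a')<(a'-a)v/2$. The same inequality for the pair $-a'<-a$ bounds $B(a')-B(a)$.

Theorem 2 (i) gives $B(a)\le B(0)$ for $a>0$. Suppose that equality holds, and let $W$ attain $\gamma(a)$. By (4) and (6), $M_W(s)=\gamma(0)-sv$ on $[0,a]$. The Laplace transforms of $\pi_W$ and of $N(\gamma(0),v)$ then agree on an interval, so the two laws are equal. As $W$ is bounded, this forces $\gamma(0)=m$.

However, consider the rule that plays twice if $X_0>0$ and once otherwise. Its function $W$ is nondecreasing and not constant, so that $\gamma(0)>m$. This is a contradiction. □

The lower bound in (7) is exact to first order as $a\to0$. Theorem 6 below shows that the upper bound is reached as $\rho\to1$. For regular noises, we can interpolate between these two regimes.

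**Proposition 4** *Assume that the prior is normal, and that the noise is either zero or has a positive log-concave density. With $B_0=B(0)$, we have for all $a>0$*

$$
\Pi(U_a)-\Pi_0(U_a)\ \le\ \frac{v}{B_0}\log\frac{\sinh(aB_0/2)}{aB_0/2}\ \le\ \frac{a^2v}{24}\,B_0 . \tag{9}
$$

**Proof.** We take $m=0$, so that $B_0=\gamma(0)>0$. Let $W$ come from the risk neutral rule that stops when the index falls below $B_0$.

We claim that $W$ is nondecreasing. This is clear without noise. Otherwise, by log-concavity, adding the same positive number to all past payoffs multiplies the posterior $P$ by a nondecreasing function. This does not lower the mean of any $P_{W'}$, $W'\in\mathcal W$, and so it does not lower the index. Hence, for each noise sequence, the stopping time is nondecreasing in the quality.

We put $b=B_0/v$ and

$$
w(x)=\frac{\int W(y+x)\,\pi(dy)}{\int W\,d\pi}.
$$

Gaussian differentiation gives $w'(x)/w(x)=M_{W^{-x}}(0)/v\le b$, with equality at $x=0$. Thus $w(0)=1$, $w'(0)=b$ and $w''(0)=b^2$. Since $w'$ is a Gaussian convolution of the positive measure $dW$, the function $w'(x)e^{x^2/2v}$ is log-convex. Its logarithm lies above its tangent at $0$, so that

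$$
w'(x)\ge b\,e^{bx-x^2/2v}\qquad\forall x\in\mathbb R. \tag{10}
$$

We introduce

$$
F(x)=\frac b{2v}\int_0^xz^2e^{b(z-x)}dz=\frac1v\Big(\frac{x^2}2-\frac xb+\frac{1-e^{-bx}}{b^2}\Big).
$$

For $x\ge0$, the mass $e^{-bx}$ at $0$ and the density $be^{b(z-x)}$ on $[0,x]$ form a probability. By (10) and Jensen's inequality,

$$
e^{-bx}w(x)\ge e^{-bx}+\int_0^xbe^{b(z-x)}e^{-z^2/2v}dz\ge e^{-F(x)}.
$$

For $x\le0$, we use (10) and $e^{-u}\ge1-u$ to get

$$
w(x)\le1-b\int_x^0e^{bz}\Big(1-\frac{z^2}{2v}\Big)dz=e^{bx}\big(1-F(x)\big)\le e^{bx-F(x)}.
$$

Now let $d=av$, $S=\sinh(bd/2)/(bd/2)$ and $\xi=(\log S)/b$. Since $1\le S\le e^{bd/2}$, the points $x_\pm=\xi\pm d/2$ satisfy $x_-\le0\le x_+$. Completing the square shows that

$$
e_a(\pi_{W^{-x_+}})=-\frac{av}2+\frac1a\log\frac{w(x_+)}{w(x_-)}.
$$

Therefore,

$$
aB(a)\ \ge\ bd-F(x_+)+F(x_-)=bd-\frac ab\big(b\xi-1+Se^{-b\xi}\big)=aB_0-\frac ab\log S .
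$$

As $bd=aB_0$, this is the first inequality in (9). The second follows from $\sinh u\le u\,e^{u^2/6}$ for $u\ge0$. □

We turn to general utility functions, and first to small risks.

**Proposition 5** *Fix a normal prior, a noise, a discount factor, a utility function $U$ and a real $x$. As $h\downarrow0$, the risk premium of the arm that pays $x+hX_t$ is*

$$
\tfrac12A(x)\,h^2(v+\sigma^2)+o(h^2).
$$

**Proof.** Let $u_h(y)=(U(x+hy)-U(x))/(hU'(x))$. The premium in question is $h\,\Pi(u_h)$. We put $a=hA(x)$, $K=\sup|A|$ and $\omega(r)=\sup_{|z|\le r}|A(x+z)-A(x)|$. From $u_h'(y)=\exp(-h\int_0^yA(x+hz)dz)$, we get for $h\le1$

$$
|u_h(y)-U_a(y)|\le h\,\omega(h|y|)\,y^2e^{K|y|}.
$$

Since $\pi_W\le\pi/(1-\rho)$, formula (2) and dominated convergence give $\mu(u_h)-\mu(U_a)=o(h)$.

Both $c(u_h)$ and $c(U_a)$ lie in $[c(U_K),c(U_{-K})]$. On this interval, $U_a'$ is bounded below by a positive constant, and $u_h-U_a=o(h)$ uniformly. Hence $c(u_h)=c(U_a)+o(h)$. Finally, $\Pi(U_a)=a(v+\sigma^2)/2+O(a^2)$ by Theorem 3. □

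This is Pratt's formula for a single play, although the agent may stay for many periods and leaves bad arms early. For risks of fixed size and a patient agent, the answer is different. We write $\alpha^+=\max(\alpha,0)$.

**Theorem 6** *Fix a normal prior and a noise. Let $U$ be a utility function such that $A(x)\to\alpha$ as $x\to+\infty$. As $\rho\to1$,*

$$
c(U)=m+\sqrt{2v\log\frac1{1-\rho}}-\alpha^+v+e_\alpha(\nu)+o(1).
$$

*Consequently, $\Pi(U)\to\alpha^+v-e_\alpha(\nu)$.*

**Proof.** We follow the plan of Russo [11]: full information gives an upper bound, and a long trial followed by a commitment gives a lower bound. We may take $m=0$. Let $L=-\log(1-\rho)$, $q=\sqrt{2vL}$ and $y^*=q-\alpha^+v$. Let $g$ be as in Lemma 1.

With $K=\sup|A|$, the ratio $U'(y+x)/U'(y)$ lies between $e^{-K|x|}$ and $e^{K|x|}$, and it tends to $e^{-\alpha x}$ as $y\to+\infty$. So $g'/U'$ lies between two positive constants, and $\log g'(y)=-\alpha y+o(y)$. Moreover, for fixed $z$, dominated convergence gives

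$$
\frac{g(y)-U(y+z)}{U'(y)}\to\mathbb E[U_\alpha(\varepsilon_0)]-U_\alpha(z).
$$

The limit has the sign of $e_\alpha(\nu)-z$. Thus $U^{-1}(g(y))=y+e_\alpha(\nu)+o(1)$. It is therefore enough to prove that, for each $\delta>0$ and $\rho$ close to $1$,

$$
g(y^*-2\delta)<\mu(U)<g(y^*+\delta). \tag{11}
$$

We introduce the expected gain and the expected loss

$$
G(y)=\int(g-g(y))^+d\pi=\int_y^\infty g'(z)\,\mathbb P(\theta>z)\,dz,
$$

$$
D(y)=\int(g(y)-g)^+d\pi=\int_{-\infty}^yg'(z)\,\mathbb P(\theta<z)\,dz .
$$

As $y\to+\infty$, the first integrand is $\exp(-y^2/2v-\alpha y+o(y))$ and the second is $\exp(-\alpha y+o(y))$. Hence $\log G(y)=-y^2/2v-\alpha y+o(y)$ and $\log D(y)=(-\alpha)^+y+o(y)$. For every fixed $\eta$, it follows that

$$
\log\frac{D(y^*+\eta)}{G(y^*+\eta)}=L+\frac{\eta q}v+o(q). \tag{12}
$$

For $y=y^*+\delta$ and any $W\in\mathcal W$, we have $\int(g-g(y))W\,d\pi\le e^LG(y)-D(y)$. This is negative by (12), which gives the upper bound in (11).

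Now let $y=y^*-2\delta$. There is a real $\zeta$ such that $p_1=\mathbb P(\varepsilon_0>\zeta-\delta)$ exceeds $p_0=\mathbb P(\varepsilon_0>\zeta)$. Consider the following rule. Play $n=\lceil L^2\rceil$ times. Continue forever if the fraction of payoffs above $y+\zeta$ is at least $(p_0+p_1)/2$, and stop otherwise.

By Hoeffding's inequality [8], the probability of continuing when $\theta\le y$, and that of stopping when $\theta\ge y+\delta$, are at most $e^{-n(p_1-p_0)^2/2}$. Since $\rho^n\to1$, we have for $\rho$ close to $1$ that $W\le n+1$ on $]-\infty,y]$ and $W\ge e^L/2$ on $[y+\delta,\infty[$. Therefore,

$$
\int(g-g(y))W\,d\pi\ \ge\ \tfrac12e^LG(y+\delta)-(n+1)D(y+\delta).
$$

This is positive by (12) with $\eta=-\delta$, because $\log(n+1)=o(q)$. This proves (11). □

Thus a patient CARA agent with $a>0$ pays, in the limit, twice Pratt's premium for the unknown quality and once Pratt's premium for the noise. On the other hand, if absolute risk aversion vanishes at high payoffs, the whole premium vanishes, however averse the agent is to losses.

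## 4 Small risks and normality of the prior

For a CARA agent, the formula of Proposition 5 reads $\Pi(U_a)=a(v+\sigma^2)/2+o(a)$. We show that it characterizes the normal prior.

**Theorem 7** *Let $\pi$ be a nondegenerate prior. Assume that, for every noise and every discount factor, $\Pi(U_a)=a(v+\sigma^2)/2+o(a)$ as $a\downarrow0$. Then $\pi$ is normal.*

**Proof.** We take $m=0$. By (3), the assumption says that $\gamma(a)=\gamma(0)-av/2+o(a)$. Adding a constant to the noise does not change $\mathcal W$ or $\gamma$, so we may use noises that are not centered.

By (4), we have $e_a(\pi_W)=M_W(0)-\frac a2\operatorname{Var}(\pi_W)+O(a^2)$, uniformly in $W$. We apply this first to a maximizer for $a=0$, and then to maximizers for a sequence $a\downarrow0$. For each noise and each $\rho$, we obtain two facts:

(a) if $M_W(0)=\gamma(0)$, then $\operatorname{Var}(\pi_W)\ge v$;

(b) there is a sequence $W_j\in\mathcal W$ with $M_{W_j}(0)\to\gamma(0)$ and $\limsup\operatorname{Var}(\pi_{W_j})\le v$.

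*Impatient agents.* Let $T(y)=\int_{]y,\infty[}(z^2-v)\,\pi(dz)$. Let $k$ be a smooth positive function, Gaussian outside a compact set, with $(\log k)''<0$ and $\int y\,k(y)\,\pi(dy)=0$. We claim that

$$
\int k(y)\,T(y)\,dy=0. \tag{13}
$$

Take the noise whose density is proportional to $k(-x)$. By strict log-concavity, $\psi(x)=\mathbb E[\theta\mid X_0=x]$ is strictly increasing, and $\psi(0)=0$. For a rule that plays a second time on the event $\{X_0\in E\}$, we have $W(y)=1+\rho\,\mathbb P(y+\varepsilon_0\in E)+O(\rho^2)$ as $\rho\to0$. Uniformly over rules, this gives

$$
M_W(0)=\rho\,\mathbb E[\psi(X_0);X_0\in E]+O(\rho^2),
$$

$$
\operatorname{Var}(\pi_W)=v+\rho\,\mathbb E[\theta^2-v;X_0\in E]+O(\rho^2).
$$

Suppose that $M_W(0)\ge\gamma(0)-\rho^2$. Comparing with a rule for which $E=\,]0,\infty[$, we get $\mathbb E[\,|\psi(X_0)|;X_0\in E\,\triangle\,]0,\infty[\,]=O(\rho)$. Since $\psi(X_0)\ne0$ almost surely, the probability of this symmetric difference tends to zero. Thus

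$$
\operatorname{Var}(\pi_W)=v+\rho J+o(\rho),\qquad J=\mathbb E[\theta^2-v;X_0>0]=\frac{\int kT}{\int k}.
$$

Fact (a) gives $J\ge0$ and fact (b) gives $J\le0$. This proves (13).

*The candidate priors.* Since $\pi$ charges both open half-lines, the intermediate value theorem gives a real $x$ such that $k_0(y)=e^{-(y-x)^2/2}$ satisfies the conditions above. If $\eta\in C_c^\infty(\mathbb R)$ and $\int y\,\eta(y)\,\pi(dy)=0$, then $k_0+t\eta$ also satisfies them for small $t$. By (13), $\int\eta T=0$. Consequently, there is a constant $\kappa$ such that

$$
T(y)\,dy=\kappa\,y\,\pi(dy).
$$

If $\kappa=0$, then $T=0$, so that $\pi$ is carried by $\{-\sqrt v,\sqrt v\}$.

If $\kappa\ne0$, then $\pi$ has the density $p(y)=T(y)/(\kappa y)$ away from $0$, and $T'=-(y^2-v)T/(\kappa y)$. On each half-line, $T$ is therefore a nonzero multiple of $|y|^{v/\kappa}e^{-y^2/2\kappa}$. As $T$ is bounded, we have $\kappa>0$. Then $T$ has no jump at $0$, so that $\pi$ has no atom there. Since the mean is zero, the two half-lines carry the same constant, and

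$$
p(y)=C\,|y|^re^{-y^2/2\kappa},\qquad r=v/\kappa-1 .
$$

*Arms without noise.* Take zero noise and any $\rho$. Let $\beta=\rho/(1-\rho)$ and $c=\gamma(0)$. The function $W^*=1+\beta\mathbf 1_{]c,\infty[}$ belongs to $\mathcal W$ and maximizes $(y-c)W(y)$ pointwise. Hence $\int(y-c)W^*d\pi=0$, which also shows that $c>0$.

For the two-point prior, $\operatorname{Var}(\pi_{W^*})=v-c^2$, which contradicts (a). So $\pi$ has the density $p$. For the sequence in (b),

$$
\int|y-c|\,|W^*-W_j|\,d\pi=\big(c-M_{W_j}(0)\big)\int W_j\,d\pi\to0 .
$$

The bounded sequence $W_j$ thus tends to $W^*$ in $\pi$-measure, and the variances converge. By (a) and (b), $\operatorname{Var}(\pi_{W^*})=v$.

On the other hand, we have $T(c)=\kappa c\,p(c)$ and $yp=-\kappa p'+\kappa rp/y$ for $y>0$. Therefore,

$$
\begin{aligned}
\big(\operatorname{Var}(\pi_{W^*})-v\big)\int W^*d\pi&=\int\big(y(y-c)-v\big)W^*d\pi\\
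&=\beta\Big(T(c)-c\int_c^\infty y\,p(y)\,dy\Big)\\
&=-\beta c\kappa r\int_c^\infty\frac{p(y)}y\,dy .
\end{aligned}
$$

Hence $r=0$, and $\pi$ is normal. □

## 5 Risk aversion and choice between random arms

The case of a risky outside option is left aside in [3]. Let us replace the certain arm by a *known* arm, whose payoffs are i.i.d. with law $N(m_K,v_K)$. The *unknown* arm has prior $N(m,v)$ and noise $N(0,\sigma^2)$. We say that an agent accepts the unknown arm if it is optimal to begin with it.

**Proposition 8** *Consider a risk neutral agent and a CARA agent with coefficient $a>0$.*

*(i) Fix $\rho$. Acceptance by the risk averse agent implies acceptance by the risk neutral one, for all $a$ and $m_K$, if and only if $v_K\le\sigma^2+v$.*

*(ii) Acceptance by the risk neutral agent implies acceptance by the risk averse one, for all $a$, $m_K$ and $\rho$, if and only if $v_K\ge\sigma^2+2v$.*

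**Proof.** The agent $U_a$ accepts if and only if

$$
\Delta(a)=m-m_K+\frac a2(v_K-\sigma^2-v)+B(a)\ge0 .
$$

Since $m_K$ is arbitrary, the two implications amount to $\Delta(a)\le\Delta(0)$ and $\Delta(a)\ge\Delta(0)$ respectively. We have

$$
\frac{\Delta(a)-\Delta(0)}a=\frac{v_K-\sigma^2-v}2-\frac{B(0)-B(a)}a .
$$

By Theorem 3, the last fraction lies in $]0,v/2[$ and tends to $0$ as $a\downarrow0$. By Theorem 6, it tends to $v/2$ as $\rho\to1$. □

When $\sigma^2+v<v_K<\sigma^2+2v$, the known arm is the riskier one for a single play. Nevertheless, a given degree of risk aversion pushes a sufficiently patient agent *toward* it.

The evenness of the bonus also has a counterpart along the whole course of play.

**Proposition 9** *Consider several independent arms with a common noise law, and no certain arm. One agent has utility $U_a$ and priors $N(m_i,v_i)$. Another has utility $U_{-a}$, priors $N(m_i-av_i,v_i)$ and the same discount factor. After almost every history, their Gittins indices rank the arms in the same way.*

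**Proof.** For a law $P$, let $\widetilde P$ be the probability proportional to $e^{-ay}P(dy)$. Then $e_{-a}(\widetilde P)=e_a(P)$. The map $P\mapsto\widetilde P$ sends the priors of the first agent to those of the second. It commutes with Bayes' rule and with weighting by $W$. By (3), the reservation payoffs of the two agents differ by the constant $e_a(\nu)-e_{-a}(\nu)$, for every arm and at every stage. □

In this setting, choices cannot distinguish a risk averse optimist from a risk loving pessimist.[^2]

We end with a numerical illustration. The prior is $N(0,1)$, there is no noise, and $a=1$, so that Pratt's premium is $0.5$. Table 1 shows that the bound (9) is close to the true value. It also shows that the premium approaches its limit $1$ slowly. We have not determined whether the premium is monotone in $\rho$.

| $\rho$ | $B(0)$ | $\Pi(U_1)$ | upper bound from (9) |
|---|---|---|---|
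| 0.5 | 0.276 | 0.511 | 0.511 |
| 0.9 | 0.901 | 0.536 | 0.537 |
| 0.99 | 1.721 | 0.568 | 0.570 |

Table 1: Risk neutral bonus and risk premium of an arm without noise, to three decimals.

[^1]: Reading the ratio in (1) as an expectation under a new probability is the device of [3]. Translation of stopping rules is classically used to remove the prior mean from the index of a normal arm [7]. Here we use it to compare different utility functions.

[^2]: This joint change of utility and probability is an instance of the fractional linear transformations found by Bolker [1] for conditional expected utility.
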